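# The Smoothed Minimum Error Entropy Criterion Is Asymptotically Never Worse than Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum error entropy (MEE) criterion is expected to be more accurate than least squares in non-Gaussian noise. Its implementation by Parzen windows is the smoothed MEE (SMEE) criterion. We prove that, with Shannon entropy and a Gaussian kernel, this expectation holds for every independent additive noise of finite variance and every fixed smoothing factor. The asymptotic covariance of the global minimizer never exceeds that of least squares, and for a scalar output it is strictly smaller unless the noise is Gaussian. The noise need not be symmetric or have a density. For $n$ samples and $m$ outputs, the comparison is uniform over all noise laws when the ratio of the smoothing factor to the noise standard deviation is much larger than $n^{-1/(2m+2)}$, and this threshold is sharp. For nonparametric machines with convex penalties, SMEE learning is asymptotically least squares learning with noise of smaller variance. The guarantee is lost with any other kernel of finite variance, or with a Renyi entropy of order greater than one.

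**Keywords:** entropy; supervised machine learning; minimum error entropy criterion; asymptotic efficiency

**MSC Codes:** 62B10, 62G20

## 1. Introduction

Information theoretic learning uses entropies and divergences, in place of second order statistics, as cost functions [1]. Its basic tool for supervised problems is the minimum error entropy (MEE) criterion [2]. The case for MEE is that it should be more accurate than least squares when the noise is not Gaussian. Simulations support this for particular noises and well chosen kernel sizes. One would like to know for which noises and kernel sizes it is true.

Consider the regression model
$$Y_i=f(x_i)+N_i\in\mathbb R^m,\qquad i=1,\dots,n. \tag{1}$$
The inputs are deterministic, or conditioned on. The $N_i$ are independent copies of a noise $N$ with covariance $\Sigma$, and $\sigma^2=\operatorname{tr}\Sigma\in(0,\infty)$. Let $\varphi_\lambda$ be the density of $\lambda Z$, where $Z$ is standard Gaussian in $\mathbb R^m$ and $\lambda>0$ is the smoothing factor. Writing $\operatorname{av}_i$ for $n^{-1}\sum_i$, a machine $g$ with errors $e_i=Y_i-g(x_i)$ has the cost
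$$F_\lambda(e)=-\int\hat p\log\hat p,\qquad \hat p(y)=\operatorname{av}_i\varphi_\lambda(y-e_i). \tag{2}$$

As $n\to\infty$, this cost tends to the entropy of the error plus $\lambda Z$. Chen and Principe [3] named the resulting criterion the smoothed MEE (SMEE) criterion. They showed that in model (1) its population minimizer is $f$, up to a constant, for every $\lambda$. The same is true of least squares, so any advantage must lie in the error of the solution computed from samples. They left that problem open.

Later work proved consistency and convergence rates for the quadratic Renyi version of MEE [4,5]. In statistics, adaptive estimators attain the Cramér–Rao bound for a fixed noise density with finite Fisher information [6,7]. Minimum entropy and kernel likelihood methods have been developed for that purpose [8–10], with vanishing bandwidths and regular densities. The best convex loss can also be learned [11]. For noise laws that may change with $n$, Gupta, Lee and Price [12] estimate a center of symmetry with variance $1/(nJ)$, where $J$ is the Fisher information of $N+\lambda Z$ and $\lambda$ is at least of order $\sigma n^{-1/13}$. This variance can exceed that of the sample mean. Compton and Schramm [13] obtain optimal regression rates, up to logarithms, for symmetric log-concave noise.

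The model for our result is the theorem of Chernoff and Savage [14], by which normal scores rank tests are never less efficient than the $t$-test; see [15] for elliptical vector data. The equality case also has a precedent. Smoothing both data and model with a Gaussian kernel loses no efficiency at a Gaussian model [16]; see also [17].

In this work we prove a theorem of Chernoff–Savage type for the unmodified criterion (2). For a scalar output, SMEE replaces the noise variance by an effective variance
$$V\le \frac1J-\lambda^2\le\sigma^2, \tag{3}$$
with $V<\sigma^2$ for every non-Gaussian noise and every $\lambda$. We also determine how small $\lambda$ may be for the guarantee to hold uniformly over all noise laws. Section 2 establishes basic properties of the criterion. Section 3 proves the main theorem, its sharpness, and its nonparametric form. Section 4 concludes.

## 2. Some Basic Properties of the Empirical SMEE Criterion

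Entropy is shift invariant, so we take $\mathbf EN=0$. Let $p$ be the density of $W=N+\lambda Z$, and define
$$\rho=-\nabla\log p,\quad J=\mathbf E[\rho(W)\rho(W)^T],\quad \psi(e)=\mathbf E\rho(e+\lambda Z),\quad V=\operatorname{Cov}(J^{-1}\psi(N)).$$
We write $\preceq$ for the positive semidefinite order. Constant variables count as Gaussian.

**Property 1:** We have $\mathbf E\psi(N)=0$ and $\operatorname{Cov}\psi(N)\preceq J-\lambda^2J^2$, and
$$V\preceq J^{-1}-\lambda^2I\preceq\Sigma. \tag{4}$$
The last inequality is strict in every direction $a$ for which $a\cdot N$ is not Gaussian.

*Proof:* Since $\rho(W)=\mathbf E[Z\mid W]/\lambda$, we have $\mathbf E\rho(W)=0$ and $\mathbf E[\rho(W)Z^T]=\lambda J$. Integration by parts gives $\mathbf E[\rho(W)W^T]=I$, so $J$ is invertible. As $\psi(N)=\mathbf E[\rho(W)\mid N]$,
$$\operatorname{Cov}\big(\rho(W)-\psi(N)-\lambda JZ\big)=J-\operatorname{Cov}\psi(N)-\lambda^2J^2,$$
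$$\operatorname{Cov}\big(W-J^{-1}\rho(W)\big)=\Sigma+\lambda^2I-J^{-1}.$$
This proves (4). The second identity is the usual Cramér–Rao argument. If it vanishes in direction $a$, then $a\cdot W=(J^{-1}a)\cdot\rho(W)$. The characteristic function of $a\cdot W$ then solves $\chi'(t)=-t\,(a^TJ^{-1}a)\chi(t)$. Hence $a\cdot W$ is Gaussian, and so is $a\cdot N$. ∎

**Remark 1:** For $m=1$, Stam's inequality $1/J\le e^{2H(W)}/(2\pi e)$ [18] gives
$$V\le\frac{e^{2H(N+\lambda Z)}-e^{2H(\lambda Z)}}{2\pi e}.$$
The numerator is the expression used in [3] to bound the true error entropy, so that expression also bounds the estimation error. For example, $V\le(k^2-1)\lambda^2$ if the noise takes $k$ values, however large $\sigma$ is.

Now let $m=1$, replace Shannon entropy by the Renyi entropy of order $\alpha\ge1$, and let the kernel be the density of any $Z'$ with finite variance. With $p$ the density of $N+Z'$, the influence function of the criterion is proportional to $\psi_\alpha(e)=-\mathbf E[(p^{\alpha-2}p')(e+Z')]$. For noise $\mathcal N(0,\tau^2)$, the corresponding sandwich variance is
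$$V_\alpha=\tau^4\operatorname{Var}\psi_\alpha(N)\big/\big(\mathbf E[N\psi_\alpha(N)]\big)^2.$$

**Property 2:** We have $V_\alpha\le\tau^2$ for all $\tau>0$ if and only if $\alpha=1$ and $Z'$ is Gaussian.

*Proof:* Sufficiency follows from Property 1. Conversely, by Cauchy–Schwarz, $V_\alpha\le\tau^2$ forces $\psi_\alpha$ to be affine and nonconstant. Put $\ell=-\log p$. Then $\ell'(y)=\mathbf E[N\mid N+Z'=y]/\tau^2$ and $\ell''\le\tau^{-2}$. Jensen's inequality gives $\tau^2\ell'^2\le2\log(1/(\sqrt{2\pi}\tau p))$. So $\psi_\alpha$ is bounded if $\alpha>1$, and we must have $\alpha=1$.

Center $Z'$, and let $J_\tau$ be the Fisher information of $p$. Since $\mathbf E\psi_1(N)=0$ and $\mathbf E[N\psi_1(N)]=\tau^2J_\tau$, we get $\psi_1(e)=J_\tau e$. Thus $\mathbf Eh(e+Z')$ is constant in $e$, where $h(y)=\ell(y)-J_\tau y^2/2$. As $h''\le\tau^{-2}$, it follows that $h$ is bounded below. By Markov's inequality, every point is then within a fixed distance of a point where $h\le C$.

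Consequently $\int\exp(-J_\tau(y-t/J_\tau)^2/2-h(y))\,dy$ is bounded above and away from zero, uniformly in $t$. For the lower bound, expand the exponent at such a point near $t/J_\tau$ and use $\ell''\le\tau^{-2}$. This integral equals $e^{-t^2/(2J_\tau)}\mathbf Ee^{t(N+Z')}$, so
$$\log\mathbf Ee^{tZ'}=(1/J_\tau-\tau^2)t^2/2+O(1).$$
Therefore $1/J_\tau-\tau^2$ does not depend on $\tau$. Brown's identity $J_\tau=\tau^{-2}-\tau^{-4}\mathbf E\operatorname{Var}(Z'\mid N+Z')$ [19] shows that it tends to $\operatorname{Var}Z'$ as $\tau\to\infty$. The equality case of Property 1, with noise and kernel exchanged, makes $Z'$ Gaussian. ∎

We return to (2). In the rest of this section, and in all later proofs, we rescale so that $\lambda=1$, and we drop the subscript $\lambda$. Put
$$s^2=1+\sigma^2,\qquad R=(ns^2)^{1/(m+2)},\qquad \varepsilon=R^m/n=s^2/R^2.$$
We assume $s^m\le n$, so that $R\ge s$. In this section, positive constants $c,C$ do not depend on $n$ or on the noise law.

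For $u=(u_1,\dots,u_n)$, let $\|u\|_q=(\operatorname{av}_i|u_i|^q)^{1/q}$ and $\|u\|=\|u\|_2$. Call $u$ centered if $\sum_iu_i=0$. Let $\mathbf N=(N_1,\dots,N_n)$, and let
$$S(u)=H\big(\operatorname{av}_ip(\cdot-u_i)\big)-H(p)$$
be the population counterpart of $F(\mathbf N+u)-F(\mathbf N)$.

For given errors $e$ and a point $y$, write
$$z_i=y-e_i,\qquad T=\sum_i\varphi(z_i),\qquad\langle h\rangle=T^{-1}\sum_ih_i\varphi(z_i).$$
The score $\rho$ of $\hat p$ is $\langle z\rangle$. Let $\hat\psi_i=\int\varphi(z_i)\langle z\rangle dy$, $\hat J$ and $\hat\Sigma$ be the values of $\psi(e_i)$, $J$ and $\Sigma$ for the empirical law of the errors. Property 1 applies to them. Integration by parts gives the derivatives of $F$ in a direction $u$:
$$\partial_uF=\operatorname{av}_iu_i\cdot\hat\psi_i=\frac1n\int T\langle u\rangle\cdot\langle z\rangle,\qquad \partial_u^2F=\frac1n\int T\Big(\langle(u\cdot z)u\rangle\cdot\langle z\rangle-\langle u\cdot z\rangle^2\Big). \tag{5}$$

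A *bracket integral of degree $k$* is a fixed linear combination of terms $n^{-1}\int T\prod_l\langle h_l\rangle dy$. Here the $h_l$ are monomials in the coordinates of $u_i$ and $z_i$, whose degrees in $u$ add up to $k$. For random errors, the *population version* replaces each sum over $i$ by its expectation.

**Property 3:** For $k\ge1$, $\partial_u^kF$ is a bracket integral of degree $k$, and $\partial_u^kS(v)$ is its population version at $e=\mathbf N+v$. Any bracket integral $\Psi$ of degree $k$, and its population version, are bounded in absolute value by $C_q\|u\|_q^k$ for every $q>k$. If the $e_i$ are independent, then
$$\big(\mathbf E|\Psi-\mathbf E\Psi|^q\big)^{1/q}\le C_q\|u\|_\infty^k\,n^{-1/2},\qquad q\ge2. \tag{6}$$

*Proof:* The first claim follows from (5) and the rules
$$\partial_uT=T\langle u\cdot z\rangle,\qquad\partial_u\langle h\rangle=\langle h\,u\cdot z\rangle-\langle h\rangle\langle u\cdot z\rangle-\langle u\cdot\nabla_zh\rangle.$$
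These rules also hold for population versions. Under the density $T/n$, a bracket is a conditional expectation given $y$, in a model where $i$ is uniform and $z$ is an independent standard Gaussian. So a factor of degree $k_l\ge1$ in $u$ has $L^{q/k_l}$ norm at most $C\|u\|_q^{k_l}$. A factor of degree zero has bounded moments of all orders. Hölder's inequality gives the second claim.

For (6), assume $\|u\|_\infty\le1$. Let the subscript $-i$ denote deletion of the $i$th term from all sums, and put $\pi_i=\varphi(z_i)/T$. For $G_i=(1+|z_i|)^K$ with $K$ large enough,
$$\Big|T\prod_l\langle h_l\rangle-T_{-i}\prod_l\langle h_l\rangle_{-i}\Big|\le C\varphi(z_i)\big(G_i+\langle G\rangle\big).$$
If $\pi_i\le1/2$, this follows by telescoping from $\langle h\rangle-\langle h\rangle_{-i}=\pi_i(h_i-\langle h\rangle_{-i})$ and $\langle|h|\rangle_{-i}\le2\langle|h|\rangle$. If $\pi_i>1/2$, Jensen's inequality bounds each term on the left by $T\langle G\rangle\le2\varphi(z_i)\langle G\rangle$. Another use of Jensen's inequality gives
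$$n^q\sum_i|\Psi-\Psi_{-i}|^q\le C\int T\langle G^q\rangle\le Cn.$$
The $i$th Doob martingale difference of $\Psi$ has $L^q$ norm at most twice that of $\Psi-\Psi_{-i}$. Burkholder's inequality now yields (6). ∎

The next property controls the bias. Related bounds for smoothed entropies and scores appear in [20,21]. We need one that assumes only a variance and loses no logarithm.

**Property 4:** Let $e=\mathbf N+u$ with $\|u\|\le s$. For vectors $|v_i|\le1$, let $\Psi(v)=n^{-1}\int T\langle v\cdot z\rangle^2$, with population version $\bar\Psi(v)$. Then
$$0\le\mathbf E\Psi(v)-\bar\Psi(v)\le C\varepsilon.$$
Consequently $|\mathbf E\partial_v^2F(\mathbf N+u)-\partial_v^2S(u)|\le C\varepsilon$. At $u=0$, we also have $\mathbf E|\hat\psi_1-\psi(N_1)|^2\le C\varepsilon$.

*Proof:* Fix $y$ and put $\varphi_i=\varphi(z_i)\le1$. Define
$$T_0=\mathbf ET,\qquad T_2=\sum_i\mathbf E[\varphi_i|z_i|^2],\qquad\tilde T=\sum_i\mathbf E[\varphi_ie^{|z_i|^2/4}]\le n.$$
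Let $h_i=v_i\cdot z_i-T_0^{-1}\sum_j\mathbf E[\varphi_j\,v_j\cdot z_j]$. Then $\sum_i\mathbf E\varphi_ih_i=0$ and $\sum_i\mathbf E\varphi_ih_i^2\le T_2$. Expanding the square shows that
$$\mathbf E\Psi(v)-\bar\Psi(v)=\frac1n\int Q\,dy,\qquad Q=\mathbf E\Big[\Big(\sum_i\varphi_ih_i\Big)^2\Big/T\Big].$$

Cauchy–Schwarz gives $Q\le T_2$. Suppose $T_0\ge4$. By independence, the event $T\ge T_0/2$ contributes at most $2T_2/T_0$ to $Q$. By Cauchy–Schwarz and Chebyshev's inequality, its complement contributes at most
$$\sum_i\mathbf E[\varphi_ih_i^2]\,\mathbf P(T_{-i}<T_0/2)\le16T_2/T_0.$$
Thus $Q\le CT_2/(1+T_0)$ in all cases. Jensen's inequality gives $T_2\le4T_0\log(\tilde T/T_0)$, so
$$Q\le\min\big\{T_2,\ C+C\log(1+\tilde T)\big\}. \tag{7}$$

Note that $\int|y|^2(T_2+\tilde T)dy\le Cns^2$. Use the first bound in (7) for $|y|>R$. For $|y|\le R$, use the second, together with
$$\log(1+\tilde T)\le\log(R^2/|y|^2)+\tilde T|y|^2/R^2.$$
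This gives $\int Q\le C(R^m+ns^2/R^2)=2Cn\varepsilon$.

The claim about second derivatives follows from (5) by polarization. At $u=0$, Jensen's inequality and exchangeability give $\mathbf E|\hat\psi_1-\psi(N_1)|^2\le n^{-1}\mathbf E\int T|\langle z\rangle-\rho|^2$. The right side is a sum of $m$ integrals of the form $n^{-1}\int Q$. ∎

The cost is not convex, so distant minimizers have to be excluded separately.

**Property 5:** For centered $u$, put $\Gamma(u)=\|u\|^2/(s^2+\|u\|_\infty^2)$. Then $S(u)\ge c\Gamma(u)$. Moreover, let $\mathcal U$ be a $d$-dimensional space of centered vectors. With probability at least $1-Cs^2/n$, every $u\in\mathcal U$ satisfies
$$F(\mathbf N+u)-F(\mathbf N)\ge c\Gamma(u)-C\varepsilon\log n-C\sqrt{d\log^3n/n}. \tag{8}$$

*Proof:* Let $K$ be an independent uniform index, so that $S(u)=I(K;W+u_K)$. Let $U$ be a coordinate of $u_K$ with variance at least $\|u\|^2/m$. The average of $1-\cos\theta t$ over $\theta\in[1/(2s),1/s]$ is at least $ct^2/(s^2+t^2)$. Apply this to the difference of two independent copies of $U$. We find a $\theta$ in that interval with
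$$1-|\mathbf Ee^{\mathrm i\theta U}|^2\ge c\Gamma(u).$$
The same coordinate of $W$ has characteristic function of modulus at least $1/2$ at $\theta$. Pinsker's inequality, tested against this exponential, gives $I(K;W+u_K)\ge c\Gamma(u)$.

To bound $\mathbf EF(\mathbf N+u)$, choose a multiple $L$ of $2\pi/\theta$ in $[R,R+4\pi s]$, and reduce all variables modulo $L\mathbb Z^m$. Reduction cannot increase entropy. The exponential is periodic, so the information bound survives. The reduced kernel is bounded, so the expected $\chi^2$ divergence of the reduced $\hat p$ from its mean is at most $CL^m/n\le C\varepsilon$. The same bound then holds for relative entropy, and
$$\mathbf EF(\mathbf N+u)\ge H(W\bmod L)+c\Gamma(u)-C\varepsilon.$$
Let $k$ be the lattice point nearest to $W/L$, so that $\mathbf E|k|^2\le C\varepsilon$. Comparing its law with the one proportional to $n^{-|k|^2}$ gives $H(k)\le C\varepsilon\log n$. Also $H(W)\le H(W\bmod L)+H(k)$, and $\mathbf EF(\mathbf N)\le H(W)$ by concavity. Hence
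$$\mathbf EF(\mathbf N+u)-\mathbf EF(\mathbf N)\ge c\Gamma(u)-C\varepsilon\log n. \tag{9}$$

It remains to obtain uniformity in $u$. Put $e_{ij}=e_i-e_j$ and $\omega_{ij}=\exp(-e_{ij}\cdot Z-|e_{ij}|^2/2)$. Then
$$F(e)=H(Z)+\log n-\operatorname{av}_i\mathbf E_Z\log\sum_j\omega_{ij},\qquad\omega_{ii}=1,\qquad\mathbf E_Z\sqrt{\omega_{ij}}=e^{-|e_{ij}|^2/8}. \tag{10}$$
Partition $\mathcal U$ by comparing each coordinate of each $u_i-u_j$ with the numbers $l/n^2$, for integers $|l|\le n^3$. This hyperplane arrangement has at most $n^{Cd}$ cells.

The event $\max_i|N_i|\le n/4$ has probability at least $1-16\sigma^2/n$. On it, $F(\mathbf N+u)$ varies by at most $C/n$ within a cell. Indeed, pairs for which a coordinate of $u_i-u_j$ exceeds $n$ in modulus have $|e_{ij}|\ge n/2$. They are negligible in (10), since $\log(1+\omega)\le\sqrt\omega$. For the other pairs, $\log\omega_{ij}$ varies by at most $C(|Z|+n)/n^2$.

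In each cell, choose a point where $\Gamma$ is at least half its supremum. The entropy of a mixture exceeds the average entropy of its components by an amount between zero and the entropy of the weights. So changing one $e_i$ changes $F$ by at most $(1+\log n)/n$. McDiarmid's inequality, a union bound over the chosen points, and (9) give (8). ∎

We shall also use an elementary identity. If $v_1,\dots,v_n$ are exchangeable random vectors and the matrices $A_i$ sum to zero, then $\sum_iA_i^Tv_i$ has mean zero and
$$\operatorname{Cov}\Big(\sum_iA_i^Tv_i\Big)=\sum_iA_i^T\Lambda A_i,\qquad\Lambda=\tfrac12\operatorname{Cov}(v_1-v_2)\preceq2\mathbf Ev_1v_1^T. \tag{11}$$
The matrix $\Lambda$ is the expected sample covariance of the $v_i$, with divisor $n-1$.

## 3. How Smoothing Factor Affects the Accuracy of the Solution

First let the machine be linear in its parameters, with $f(x_i)=A_i\beta^*$ up to a constant. The $A_i$ are $m\times d$ feature matrices. Since the constant is free, we may normalize them so that
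$$\sum_iA_i=0,\qquad\operatorname{av}_iA_i^TA_i=I.$$
We assume that their operator norms are at most $B$, and that $m,d,B$ are fixed. Let $\hat\beta$ be any minimizer of $F_\lambda\big((Y_i-A_i\beta)_i\big)$ over all of $\mathbb R^d$. The least squares solution $\beta_{LS}$ has covariance $n^{-2}\sum_iA_i^T\Sigma A_i$.

**Proposition 1 (main theorem):** Let the noise law and $\lambda$ vary arbitrarily with $n$, subject only to
$$n^{1/(2m+2)}\,\lambda/\sigma\to\infty. \tag{12}$$
Then $\hat\beta$ exists with probability tending to one, and
$$\hat\beta-\beta^*=U_n+o_P(\sigma/\sqrt n),\qquad\mathbf EU_n=0,\qquad\operatorname{Cov}U_n\preceq\operatorname{Cov}\beta_{LS}. \tag{13}$$
When $\lambda\le\sigma n^{1/(2m+2)}$, one can take $U_n=(\sum_iA_i^TJA_i)^{-1}\sum_iA_i^T\psi(N_i)$, and then
$$\operatorname{Cov}\beta_{LS}-\operatorname{Cov}U_n\succeq n^{-2}\sum_iA_i^T(\Sigma+\lambda^2I-J^{-1})A_i\succeq0. \tag{14}$$
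In particular, for $m=1$, a fixed noise law and any fixed $\lambda$, the variable $\sqrt n(\hat\beta-\beta^*)$ converges in law to $\mathcal N(0,VI)$, with $V$ as in (3).

*Proof:* With $\lambda=1$, condition (12) implies
$$s^2\varepsilon=(s^{2m+2}/n)^{2/(m+2)}\to0,\qquad s^2/\sqrt n\to0,\qquad\varepsilon\log n\to0. \tag{15}$$
Put $w=\beta^*-\beta$ and $u_i=A_iw$, so that $\|u\|=|w|$. Write $F(w)$ and $S(w)$ for $F(\mathbf N+u)$ and $S(u)$. Let
$$M=\operatorname{av}_iA_i^TJA_i,\qquad b=\nabla F(0)=\operatorname{av}_iA_i^T\hat\psi_i,\qquad b_0=\operatorname{av}_iA_i^T\psi(N_i),\qquad\tilde w=-M^{-1}b,$$
and $|w|_M^2=w^TMw$. Property 1 gives $|w|\le s|w|_M$. It also gives $0\preceq I-J\preceq\Sigma$, hence $\operatorname{Cov}\psi(N)\preceq\min(1,\sigma^2)J$. Together with (11) and Property 4, this yields
$$\mathbf E|M^{-1}b_0|_M^2\le\frac{2d\sigma^2}{s^2n},\qquad\mathbf E|M^{-1}(b-b_0)|_M^2\le\frac{Cs^2\varepsilon}n. \tag{16}$$
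In particular, $|\tilde w|_M=O_P(n^{-1/2})$.

*Step 1: a uniform expansion.* For $|w|\ge s$ we have $\Gamma(u)\ge1/(1+B^2)$. By Property 5, with probability tending to one, minimizers $\hat w$ exist and all of them satisfy $|\hat w|<s$.

Let $\Delta=F-\mathbf EF$ and fix $q>\max(d,2)$. Apply (6) to the derivatives of orders one to three. Sobolev's inequality then shows that the supremum of $|\nabla\Delta|+|\nabla^2\Delta|$ on any unit cube has $L^q$ norm at most $Cn^{-1/2}$. Since $\sum_{k\in\mathbb Z^d}(1+|k|)^{-q}<\infty$,
$$\sup_w\frac{|\nabla\Delta(w)|+|\nabla^2\Delta(w)|}{1+|w|}=O_P(n^{-1/2}).$$
As $\mathbf Eb=0$, it follows that $|\Delta(w)-\Delta(0)-b\cdot w|\le O_P(n^{-1/2})|w|^2$ for all $w$. Here we use the Hessian for $|w|\le1$ and the gradient for $|w|>1$.

The function $\mathbf EF-S$ has zero gradient at the origin. By Property 4, its Hessian is $O(\varepsilon)$ on $|w|\le s$. So (15) gives, uniformly on that ball,
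$$F(w)-F(0)=b\cdot w+S(w)+o_P(1)\,|w|^2/s^2. \tag{17}$$

*Step 2: the population term.* Let $p_t=\operatorname{av}_ip(\cdot-tu_i)$. Centering gives $\dot p_0=0$. The second and third derivatives of $H(p_t)$ at zero are therefore
$$|w|_M^2\qquad\text{and}\qquad\operatorname{av}_i\int(u_i^T\nabla^2p\,u_i)(u_i\cdot\rho).$$
The function $u_i^T\nabla^2p\,u_i/p=\mathbf E[(u_i\cdot Z)^2-|u_i|^2\mid W]$ has $L^2(p)$ norm at most $\sqrt2|u_i|^2$. So the third derivative is $O(|w|^2|w|_M)$. Property 3 bounds the fourth derivative, and we obtain
$$S(w)=\tfrac12|w|_M^2+O\big(|w|^2|w|_M+|w|^4\big). \tag{18}$$

*Step 3: location of the minimizer.* On $|w|\le s$, Property 5 gives $S(w)\ge c|w|^2/s^2$. Since $F(\hat w)\le F(0)$, (17) implies, with probability tending to one,
$$|\hat w|^2\le Cs^2|\tilde w|_M|\hat w|_M=o_P(1)\,|\hat w|_M.$$
Likewise $|\tilde w|^2\le s^2|\tilde w|_M^2=o_P(1)|\tilde w|_M$. At both points, (17) and (18) therefore give
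$$F(w)-F(0)=\tfrac12|w-\tilde w|_M^2-\tfrac12|\tilde w|_M^2+o_P(1)|w|_M^2.$$
From $F(\hat w)\le F(\tilde w)$ we conclude that
$$|\hat w-\tilde w|_M=o_P(1)\,|\tilde w|_M. \tag{19}$$

*Step 4: comparison with least squares.* Suppose first that $\sigma\ge n^{-1/(2m+2)}$. Then $s^4\varepsilon=o(\sigma^2)$. For $\sigma\ge1$ this follows from (15), and for $\sigma<1$ from $\varepsilon\le Cn^{-2/(m+2)}$. By (16) and (19), the expansion in (13) holds with $U_n=M^{-1}b_0$.

Put $K_i=JA_iM^{-1}$. Property 1 gives $n\operatorname{Cov}U_n\preceq M^{-1}-\operatorname{av}_iK_i^TK_i$. Moreover,
$$0\preceq\operatorname{av}_i(K_i-A_i)^T(K_i-A_i)=\operatorname{av}_iK_i^TK_i-I,$$
$$0\preceq\operatorname{av}_i(K_i-A_i)^TJ^{-1}(K_i-A_i)=\operatorname{av}_iA_i^TJ^{-1}A_i-M^{-1}.$$
Hence $n\operatorname{Cov}U_n\preceq\operatorname{av}_iA_i^T(J^{-1}-I)A_i$, which is (14).

Suppose instead that $\sigma<n^{-1/(2m+2)}$, and take $U_n=b$. Property 1 for the empirical law gives $\sum_i\hat\psi_i=0$ and
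$$\operatorname{av}_i\hat\psi_i\hat\psi_i^T\preceq\hat J-\hat J^2\preceq I-\hat J\preceq\hat\Sigma.$$
By (11), $\operatorname{Cov}b\preceq\operatorname{Cov}\beta_{LS}$. In this case $M\to I$, so (19) proves (13).

The limit law follows from Lindeberg's theorem. ∎

**Remark 2:** The noise law may change with $n$, so (13) is uniform over all laws of finite variance. There is no upper restriction on $\lambda$. With several outputs, the gain (14) is positive definite whenever no nonzero linear combination of the noise coordinates is Gaussian.

**Remark 3:** The kernel size $\sigma n^{-1/(m+4)}$, customary in density estimation, satisfies (12) only for $m=1$. The next result shows that (12) cannot be relaxed to any constant lower bound.

**Proposition 2:** For every $m$ and every $K>0$, there are designs with $d=B=1$, noise laws and smoothing factors, indexed by even $n$, such that $n^{1/(2m+2)}\lambda/\sigma\ge K$ and, for some $t<\infty$,
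$$\liminf_n\mathbf E\min\big\{(\hat\beta-\beta^*)^2/\operatorname{Var}\beta_{LS},\ t^2\big\}>1. \tag{20}$$
Nonexistence of $\hat\beta$ is counted as an infinite error.

*Proof:* Let $\lambda=1$, and let $\mathbf v$ be the first coordinate vector. Take $A_i=a_i\mathbf v$, where half of the $a_i$ equal $1$ and half equal $-1$. For constants $\gamma,\delta\in(0,1)$, put
$$\tau=\gamma n^{1/(2m+2)},\qquad r=\delta(n\tau^2)^{1/(m+2)},\qquad\gamma'=\gamma^{(4m+4)/(m+2)}.$$
Then $r^m\tau^2/n=\gamma'\delta^m$. With probability $r^m/n$, the noise is an *outlier*, uniform on $[r,2r]^m$. Otherwise it is $\mathcal N(0,\tau^2I)$. Each coordinate has variance at most $\tau^2(1+4\delta^{m+2})$. Fixing $\gamma\le1/(K\sqrt{5m})$ gives the required bound on $\lambda$.

We show that the outliers add a relative amount of order $\delta^m$ to the variance of $F'(0)$, and nothing to the curvature.

*Step 1: separation.* Condition on the set of outliers. We may assume that their number $n_1$ satisfies $n_1/r^m\to1$. In the notation of (10),
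$$\hat\psi_i=\mathbf E_Z\Big[\sum_je_{ij}\omega_{ij}\Big/\sum_j\omega_{ij}\Big].$$
So deleting some points $j\ne i$ changes $\hat\psi_i$ by at most
$$\sum_{j\text{ deleted}}\Big(|e_{ij}|+\max_{k\text{ kept}}|e_{ik}|\Big)e^{-|e_{ij}|^2/8}. \tag{21}$$
The ratio $r/\tau$ grows polynomially, so the two groups are at least $r/2$ apart with probability tending to one. Let $F_0$ and $F_1$ be the criteria of the Gaussian points and of the outliers. For $|w|\le1$, (21) gives
$$nF'(w)=(n-n_1)F_0'(w)+n_1F_1'(w)+o(1).$$

We also need a deterministic bound. Jensen's inequality gives $|\langle z\rangle|^2\le2\log(n\varphi(0)/T)\le2\log n+|z_i|^2$. Hence $|\hat\psi_i|^2\le2\log n+m$.

*Step 2: curvature.* For the Gaussian points, (5) reads $F_0''(w)=\Psi(\mathbf v)-\Psi(a\mathbf v)$. Splitting the integral of (7) at $|y|=\tau\log n$ shows that both biases are $O(\tau^m\log^{m+1}n/n)=o(\tau^{-2})$.

Convexity of Fisher information gives $\bar\Psi(\mathbf v)\le\tau^{-2}$. Rescaling by $\tau$ gives $\bar\Psi(a\mathbf v)=o(\tau^{-2})$, because $w/\tau$ and the mean of the $a_i$ in this group both tend to zero. Finally, the Cramér–Rao inequality gives $\tau^2\Psi(\mathbf v)=\tau^2\hat J_{11}\ge\tau^2/(1+\hat\Sigma_{11})$, which tends to $1$ in probability. Together these facts show that, uniformly in $|w|\le1$,
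$$\mathbf E|\tau^2\hat J_{11}-1|\to0,\qquad\mathbf E|\tau^2F_0''(w)-1|\to0. \tag{22}$$

For the outliers, let $\partial_i$ be the derivative in the first coordinate of $e_i$, and put $\kappa=\mathbf E\partial_i^2(n_1F_1)$ at $w=0$. Since $\partial_i(n_1F_1)=\mathbf v\cdot\hat\psi_i$, integrating over $[r,2r]$ gives $|\kappa|\le C\sqrt{\log n}/r$. Shift invariance and exchangeability give $\mathbf E\partial_i\partial_j(n_1F_1)=-\kappa/(n_1-1)$ for $i\ne j$. Thus $|\mathbf EF_1''(0)|\le2|\kappa|\to0$. By Property 3, $F_1''(w)=o_P(1)+O(|w|)$.

Since $n_1/n=O(\tau^{-2})$, integration now gives, for fixed $t$,
$$\sup_{|w|\le t\tau/\sqrt n}\big|F'(w)-F'(0)-w/\tau^2\big|=o_P\big(1/(\tau\sqrt n)\big).$$
A minimizer either lies outside this interval or is a zero of $F'$ inside it. With $\zeta=\tau\sqrt nF'(0)$, it follows that
$$\min(n\hat w^2/\tau^2,t^2)\ge\min(\zeta^2,t^2)-o_P(1). \tag{23}$$

*Step 3: variance of the gradient.* Put $c_i=\mathbf v\cdot\hat\psi_i$ at $w=0$, and $v_n=\tau^2\sum_ic_i^2/(n-1)$. By (21), the two groups may be treated separately.

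In the Gaussian group, the mean of $c_i^2$ is at most $\hat J_{11}$. The identities in the proof of Property 1 show that the mean of $c_i(\mathbf v\cdot N_i)$ is $1-\hat J_{11}$. So the mean of $c_i^2$ is at least $(1-\hat J_{11})^2/\hat\Sigma_{11}$. By (22), this group contributes $1+o_P(1)$ to $v_n$.

The outliers contribute at most $\gamma'\delta^m+o(1)$, because $\hat J\preceq I$. Their intensity on the cube tends to one. Fix a large radius $L$ and an outlier $i$. With probability bounded below, exactly one other outlier lies within distance $L$ of $N_i$, and it lies within $1/2$ of $N_i+\mathbf v$. These two points alone give $|c_i|\ge c$, with $c$ independent of $L$. By (21), the remaining points change $c_i$ by an amount with conditional mean at most $C\int_{|x|>L}|x|e^{-|x|^2/8}dx$. This is less than $c/4$ for large $L$. Hence $\mathbf Ec_i^2\ge c_m>0$ for large $n$, where $c_m$ depends only on $m$. The outliers therefore contribute at least $c_m\gamma'\delta^m-o(1)$ to $v_n$ in expectation.

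Now drop the conditioning on the set of outliers, and condition on the unordered sample. Then $\zeta$ is a multiple of the sum of a random half of the $c_i$, with mean zero and variance $v_n$. Such a sum is asymptotically normal when $\max_ic_i^2/\sum_ic_i^2\to0$ [22]. Here this ratio is $O_P(\tau^2\log n/n)$. Therefore
$$\lim_{t\to\infty}\liminf_n\mathbf E\min(\zeta^2,t^2)\ge1+c_m\gamma'\delta^m.$$
For small $\delta$, this exceeds $1+4\delta^{m+2}$, which bounds $n\operatorname{Var}\beta_{LS}/\tau^2$. With (23), this proves (20). ∎

Finally we let the machine grow with the sample size. Take $m=1$, and fix the noise law and $\lambda$. We identify each function with its centered vector of values at the inputs. Let $\mathcal G_n$ be a $d$-dimensional space of functions such that, for a fixed $\eta>0$,
$$\|g\|_\infty^2\le D\|g\|^2\quad(g\in\mathcal G_n),\qquad D\le n^{1/3-\eta}.$$
Let $\Omega:\mathcal G_n\to[0,\infty]$ be convex and lower semicontinuous. This includes ridge penalties, lasso penalties and convex constraints. The target $f$ need not belong to $\mathcal G_n$.

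**Proposition 3:** Suppose that $d/n\le r_n^2\le n^{-1/3}$, and that some $g_0\in\mathcal G_n$ satisfies
$$\|f-g_0\|^2+\Omega(g_0)\le r_n^2,\qquad\|f-g_0\|_\infty^2\le Dr_n^2.$$
Put $\xi_i=\psi(N_i)/J$. These variables are independent, with mean zero and variance $V$. Let
$$\hat g\in\arg\min_{g\in\mathcal G_n}\Big\{\frac2JF_\lambda(Y-g)+\Omega(g)\Big\},\qquad\tilde g=\arg\min_{g\in\mathcal G_n}\big\{\|f+\xi-g\|^2+\Omega(g)\big\}.$$
Then $\hat g$ exists with probability tending to one, and $\|\hat g-\tilde g\|=o_P(r_n)$.

*Proof:* Here $\varepsilon=O(n^{-2/3})$ and $d\le D$. Let the columns of a matrix $A$ be an orthonormal basis of $\mathcal G_n$, followed by $(f-g_0)/r_n$. Its rows satisfy $|a_i|^2\le2D$ and $\operatorname{av}_i|a_i|^2\le d+1$. Write $u=f-g=Aw$, where $|w|^2=\|g-g_0\|^2+r_n^2$. We expand $F(\mathbf N+Aw)$ at $w=0$.

By (11) and Property 4, the gradient is $J\operatorname{av}_ia_i\xi_i+o_P(r_n)$. Also $|\operatorname{av}_ia_i\xi_i|=O_P(r_n)$.

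By (5), the second derivative is $\operatorname{av}_i\chi_iu_i^2-\Psi(u)$, where $\chi_i=\int\varphi(z_i)z_i\langle z\rangle dy$. The $\chi_i$ are exchangeable, with $\operatorname{av}_i\chi_i=\hat J$ and $\operatorname{av}_i\chi_i^2\le\hat J\le1$. By (11), the expected squared Frobenius norm of $\operatorname{av}_i(\chi_i-\hat J)a_ia_i^T$ is at most $CD^2/n\to0$. Properties 3 and 4 give $\hat J\to J$ in probability.

By (11) again, $\mathbf E\Psi(u)=\kappa\|u\|^2$ for all centered $u$, with $\kappa$ independent of $u$. Applying Property 4 to a centered vector of signs, with one zero if $n$ is odd, shows that $\kappa\le C\varepsilon$. The nonnegative quadratic form $w\mapsto\Psi(Aw)$ thus has expected trace at most $C(d+1)\varepsilon\to0$.

By Property 3, with $q>3$ close to $3$, the third derivative is everywhere at most
$$C\|u\|_q^3\le CD^{3(1-2/q)/2}|w|^3\le Cn^{1/6-\eta/4}|w|^3.$$
Consequently, uniformly on $r_n\le|w|\le n^{-1/6}\log n$,
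$$\frac2J\big(F(\mathbf N+u)-F(\mathbf N)\big)=\|\xi+u\|^2-\|\xi\|^2+o_P(1)|w|^2. \tag{24}$$

At $g_0$, the penalized cost exceeds $2F(\mathbf N)/J$ by $O_P(r_n^2)=O_P(n^{-1/3})$. If $|w|>n^{-1/6}\log n$, then $\|u\|\ge|w|/2$ for large $n$, so
$$\Gamma(u)\ge c\min(|w|^2,1/D)\ge cn^{-1/3}\log^2n.$$
The error terms in (8) are $o(n^{-1/3})$. With probability tending to one, minimizers therefore exist and lie in the range of (24).

Comparing $\tilde g$ with $g_0$ gives $\|\tilde g-g_0\|=O_P(r_n)$, so (24) applies at $\tilde g$ too. By convexity, the penalized least squares cost at $\hat g$ exceeds its minimum by at least $\|\hat g-\tilde g\|^2$. Thus (24) gives
$$\|\hat g-\tilde g\|^2\le o_P(1)\big(\|\hat g-\tilde g\|^2+r_n^2\big),$$
which proves the claim. ∎

**Remark 4:** The factor $2/J$ only rescales the penalty, and it has no effect on a constraint. If $\Omega$ is zero or a quadratic form, least squares is a linear smoother $P$, with risk $\|Pf-f\|^2+\sigma^2\operatorname{tr}(P^2)/n$. The risk of $\tilde g$ is the same expression with $V$ in place of $\sigma^2$.

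As an example, take equispaced inputs on $[0,1]$ and $f$ Hölder of order $\nu>1$. Piecewise polynomials with $d\asymp n^{1/(2\nu+1)}$ satisfy the assumptions at the minimax rate $r_n^2\asymp n^{-2\nu/(2\nu+1)}$. To leading order, SMEE keeps the bias of least squares and multiplies its variance by $V/\sigma^2$.

## 4. Conclusions

MEE learning is motivated by the belief that it improves on least squares outside the Gaussian case. For independent additive noise, we have shown that the SMEE criterion does so for every non-Gaussian law of finite variance and every fixed smoothing factor, and that it loses nothing in Gaussian noise. The improvement is strict for a scalar output and holds in the matrix sense for several outputs. The guarantee is uniform over noise laws when $\lambda\gg\sigma n^{-1/(2m+2)}$, and it can fail at that order. It depends on the pairing of Shannon entropy with the Gaussian kernel, and the widely used quadratic Renyi criterion does not share it.

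As usual in efficiency theory, our comparisons concern leading terms, limit laws and truncated risks. We have not treated untruncated moments, noise that depends on the input, or the computation of the global minimizer. We also do not know the largest dimension for which Proposition 3 holds.
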